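# Six-body interactions, but not always five-body ones, mimic a slowly switching environment at stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent particles that share an unobserved environment look as if they were coupled. Here, we ask how complex true couplings must be to reproduce the whole stationary distribution of $N$ such particles. For identical confined particles whose diffusion coefficient switches slowly among any fixed finite set of values, we construct a six-body Gibbs distribution within relative entropy $O(1/N)$. For harmonic confinement, when two of the values have ratio at most $3/2$, we prove that the error of five-body models stays bounded away from zero and that the rate $1/N$ is optimal at order six. For harmonic confinement and a two-state environment with finite switching rates, order seven gives a vanishing error and order four does not.

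---

Correlations in a large system may come from forces between its components, or from a hidden variable that drives all of them. Neurons receiving a common input and colloids in a bath of fluctuating temperature are familiar examples. When only snapshots are available, the choice between these explanations must rest on the stationary distribution.

Nicoletti and Busiello [1] studied this problem for Langevin particles that share a switching diffusion coefficient. They showed that, for linear forces and in suitable limits, the mutual information splits into an internal and an environmental term. Later work identified interference between the two for non-linear forces, active baths and anisotropic noise [2–4]. Reference [1] also proposed its approach as a general way of telling interactions from environments. It closed by asking whether an environment can be mapped into effective couplings with definite properties, and whether these can be distinguished from real ones.

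The complexity of effective couplings is naturally measured by their order [5,6], and known results suggest that it should be large. In homogeneous populations of binary units, a model of fixed order concentrates on a bounded number of activity levels, so a continuous common input requires all orders [7,8]. Conversely, mean-field Gibbs measures resemble mixtures of product measures on $o(N)$ particles [9], but in the Curie–Weiss model this approximation fails on any finite fraction of the system [10].

In this work, we show that for the non-interacting model of Ref. [1] a bounded order reproduces the joint law of *all* the particles. In the slow-jumps limit, order six suffices for any number of environmental states. This constant cannot be lowered, already for the Ornstein–Uhlenbeck example of Ref. [1] at moderate contrast. To our knowledge, neither bound was known. Complete proofs are given in the Supplemental Material (SM).

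Let us consider the equations

$$
\frac{dx_\mu}{dt}=-U'(x_\mu)+\sqrt{2D_{i(t)}}\,\xi_\mu(t),\qquad \mu=1,\dots,N, \tag{1}
$$

with independent white noises $\xi_\mu$. The environment jumps among $M\ge2$ distinct values $D_i>0$, with stationary probabilities $\pi_i>0$. Throughout, $U$ is continuously differentiable and bounded below, and $e^{-U/D}$ is integrable for every $D>0$. In the slow-jumps limit, taken at fixed $N$, the stationary density is [1]

$$
p_N(\mathbf x)=\sum_{i=1}^M\pi_i\prod_{\mu=1}^NP_i(x_\mu),\qquad P_i\propto e^{-U/D_i}. \tag{2}
$$

We call a function *$k$-body* if it is a sum of real measurable functions of at most $k$ coordinates each, and we define

$$
\Delta_k(N)=\inf\big\{D_{KL}(p_N\|q):\ q\text{ is a probability density and }\log q\text{ is }k\text{-body}\big\}. \tag{3}
$$

No symmetry, smoothness or scaling with $N$ is imposed on the couplings. The quantity $\Delta_1$ is the multivariate information of Ref. [1]. More generally, $\Delta_k$ is the part of it that $k$-body models cannot explain, which corresponds to the connected information of all orders above $k$ [6].

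Our first result holds *for every mixture (2)*:

$$
\boxed{\ \Delta_6(N)\le C/N,\ } \tag{4}
$$

where $C$ depends only on $U$, $\{D_i\}$ and $\{\pi_i\}$ (SM, Secs. B–D). The approximating density has the mean-field form

$$
q_N(\mathbf x)=\frac1{Z_N}\exp\Big[N\Phi+\sum_i\lambda_i\log\pi_i\Big], \tag{5}
$$

with the $N$-independent polynomial

$$
\Phi=\sum_ih(\lambda_i)\,\ell_i+\sum_{i<j}c_{ij}\lambda_i^3\lambda_j^3-n\Big[\sum_{l=0}^ny_l^4+\sum_{i<j<m}(\lambda_i\lambda_j\lambda_m)^2\Big]. \tag{6}
$$

Here $h(\lambda)=10\lambda^3-15\lambda^4+6\lambda^5$, and $\ell_i$, $\lambda_i$, $y_l$ are averages of one-particle observables over the $N$ particles. The $\ell_i$ are log-likelihoods, the $\lambda_i$ identify the environmental state, and the $y_l$ measure departures from the span of the $P_i$.

Equation (5) is the equilibrium state of an interacting system at constant temperature, in which each environmental state has become a phase. By Pinsker's inequality, the laws of $K$ independent snapshots from $p_N$ and from $q_N$ differ by at most $\sqrt{CK/2N}$ in total variation. Hence no statistic computed from $o(N)$ independent snapshots, including any estimate of mutual information, can asymptotically distinguish the environment from these interactions.

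Can simpler interactions do the same? Let us take $U=x^2/2\tau$, as in Ref. [1]. Our second result is that, *if two of the diffusion coefficients have ratio in $(1,3/2]$*, then

$$
\boxed{\ \liminf_{N\to\infty}\Delta_5(N)>0,\qquad \liminf_{N\to\infty}N\Delta_6(N)>0\ } \tag{7}
$$

(SM, Secs. E–F). Both the order and the rate in Eq. (4) are therefore optimal as general statements.

The obstruction at order five is an instability. Suppose that the particles are drawn independently from $(1-t)P_i+tP_j$. The mean energy of a $k$-body model is then a polynomial of degree at most $k$ in $t$. Reproducing the two phases fixes its value, slope and curvature at $t=0$ and $t=1$, and these six conditions determine a quintic. However, the one-particle density stays positive well beyond $t=1$, and there the quintic produces a state of lower free energy than either phase. The term $\lambda_i^3\lambda_j^3$ in Eq. (6) removes this state, and a sum-of-squares identity shows that it always can.

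So far, the environment has been infinitely slow. Let us keep $U=x^2/2\tau$ and let the diffusion coefficient switch between $0<D_-<D_+$, entering the state $\pm$ at a finite rate $w_\pm>0$. Given the environmental history, the particles are independent centered Gaussians $\gamma_V$ with a common variance $V$. Thus

$$
p_N(\mathbf x)=\int dV\,\rho(V)\prod_{\mu=1}^N\gamma_V(x_\mu), \tag{8}
$$

where $\rho$ is a Beta density on $[\tau D_-,\tau D_+]$, as is classical for dichotomous driving [11]. The mixture now has a continuum of components. Nevertheless, *for all such rates and diffusion coefficients*,

$$
\boxed{\ \lim_{N\to\infty}\Delta_7(N)=0,\qquad\liminf_{N\to\infty}\Delta_4(N)>0\ } \tag{9}
$$

(SM, Secs. G–H). The need for interactions of all orders found for binary units [7,8] thus does not carry over to these continuous variables.

These results set a limit on the program of Ref. [1]. Under the assumptions of Eq. (7), every model of order at most five loses a fixed amount of log-likelihood per snapshot, however large the system. At order six this evidence of the environment disappears. Further information is then required, such as trajectories or the knowledge of the switching time scale used in Ref. [1].

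Some questions remain open. We have not determined the minimal order in the slow-jumps limit when all ratios exceed $3/2$, nor whether it is five, six or seven at finite rates. Our lower bounds concern relative entropy, and they do not exclude approximations of lower order in weaker distances.

---

# Supplemental Material

## A. Notation and standard estimates

We write $\nu[f]=\int f\,d\nu$ and $\hat\nu=N^{-1}\sum_\mu\delta_{x_\mu}$. The expectation under $P_i^{\otimes N}$ is $\mathbb E_i$. Constants $c,C>0$ do not depend on $N$.

A polynomial of degree $k$ in empirical averages is $k$-body. A measurable function is $k$-body exactly when all its mixed differences in $k+1$ distinct coordinates vanish. Necessity is clear, and sufficiency follows by inclusion–exclusion around $\mathbf x=0$. In particular, a pointwise convergent integral of $k$-body functions is $k$-body.

We use two standard properties of relative entropy [12]. Its sublevel sets in the first argument are weakly compact, so it is also lower semicontinuous. It satisfies the Donsker–Varadhan formula

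$$D_{KL}(\nu\|P)=\sup_\psi\{\nu[\psi]-\log P[e^\psi]\}.$$

Continuous, compactly supported $\psi$ suffice, and every $\nu$-integrable $\psi$ gives a lower bound.

If a vector of observables $T$ has exponential moments near zero under $P$, then $\log P[e^{\theta\cdot(T-P[T])}]\le C|\theta|^2$ for small $\theta$. The variational formula and Chernoff's bound give, for $0\le s\le1$,

$$
D_{KL}(\nu\|P)\ge c\min\{|\nu[T]-P[T]|^2,1\},\qquad P^{\otimes N}\big(|\hat\nu[T]-P[T]|\ge s\big)\le Ce^{-cNs^2}. \tag{S1}
$$

Finally, since $\log(1+a)\le\sqrt a$, the mixture (2) satisfies

$$
\eta_N:=\sum_i\pi_i\,\mathbb E_i\log\frac{p_N}{\pi_iP_i^{\otimes N}}\le\sum_{i\ne j}\Big(\int\sqrt{P_iP_j}\Big)^N\le Ce^{-cN}. \tag{S2}
$$

Each logarithm in Eq. (S2) is non-negative.

## B. A sextic bound on the entropy along a line

Fix $i\ne j$ and let $\nu_t=(1-t)P_i+tP_j$. We prove the following statement.

*There is a polynomial $Q_{ij}$ of degree at most six such that*

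$$
Q_{ij}(t)=\nu_t[\log P_i]+O(t^3)\ \text{ near }0,\qquad Q_{ij}(t)=\nu_t[\log P_j]+O\big((1-t)^3\big)\ \text{ near }1, \tag{S3}
$$

*and, for every real $t\notin\{0,1\}$ with $\nu_t\ge0$,*

$$
Q_{ij}(t)<\int\nu_t\log\nu_t. \tag{S4}
$$

For $a>0$ and $t>-a$, consider

$$
E_a(t)=\frac{t^2(1-t)^2}{a^2(1+a)^2}\left[\frac{(t+a-1)^2}{t+a}+4(1-t)^2\right].
$$

This function has double zeros at $t=0,1$ and is positive elsewhere. Its only pole is at $t=-a$, with residue one. Hence $(t+a)^{-1}-E_a(t)$ is a sextic with leading coefficient $-4/[a^2(1+a)^2]$. Moreover,

$$E_a''(0)=\frac2{a^3},\qquad E_a''(1)=\frac2{(1+a)^3},$$

which are also the second derivatives of $(t+a)^{-1}$ at these points.

For $b>0$ and $t>-b$, set

$$\mathcal E_b(t)=\int_b^\infty(a-b)E_a(t)\,da.$$

The integrand and its $t$-derivatives are $O(a^{-2})$, locally uniformly in $t$, so we may differentiate under the integral. We also have

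$$\frac{d^2}{dt^2}\big[(t+b)\log(t+b)\big]=\int_b^\infty\frac{2(a-b)}{(t+a)^3}\,da.$$

It follows that $(t+b)\log(t+b)-\mathcal E_b(t)$ has vanishing seventh derivative, and that its second derivative vanishes at $0$ and $1$. Its coefficient of $t^6$ has modulus

$$4\int_b^\infty\frac{(a-b)\,da}{a^2(1+a)^2}\le4\log(1+1/b).$$

Now fix $x$, and write $u=P_i(x)$, $v=P_j(x)$ and $m=(1-t)u+tv$. If $u<v$, then $m=(v-u)(t+b)$ with $b=u/(v-u)$. Therefore

$$Q_x(t)=m\log m-(v-u)\,\mathcal E_b(t)$$

is a polynomial of degree at most six. It has the value and slope of $m\log m$ at $t=0,1$, and zero curvature there. Its coefficient of $t^6$ is at most $4(v-u)\log(v/u)$ in modulus. If $u>v$, we exchange $u\leftrightarrow v$ and $t\leftrightarrow1-t$. If $u=v$, we take $Q_x=u\log u$.

These seven data determine $Q_x$ linearly, and each is integrable in $x$. We may thus define $Q_{ij}=\int Q_x\,dx$, which satisfies Eq. (S3). Whenever $m\ge0$ we have $Q_x\le m\log m$, the case $m=0$ following by continuity. For $t\notin\{0,1\}$, the inequality is strict on $\{u\ne v,\ m>0\}$, a set of positive measure. This proves Eq. (S4).

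## C. A stable six-body Hamiltonian for $M$ environmental states

The range of $U$ contains an interval, so the densities $P_i\propto e^{-U/D_i}$ are linearly independent. We can therefore choose bounded smooth functions $f_i$ with $P_j[f_i]=\delta_{ij}$. Replacing $f_M$ by $1-\sum_{i<M}f_i$, we may assume that $\sum_if_i=1$.

Let $g_0=U$, and let $g_1,g_2,\dots$ be smooth, compactly supported and dense in $C_0(\mathbb R)$. For a probability measure with $\nu[U]<\infty$, define

$$
\lambda_i=\nu[f_i],\qquad y_l=\nu[g_l]-\sum_i\lambda_iP_i[g_l],\qquad\ell_i=\nu[\log P_i].
$$

We write $\zeta=(\lambda,y_0)$ and $z=(\lambda,y_0,\dots,y_n)$, with values $\zeta_i$ and $z_i$ at $\nu=P_i$. Both vectors are averages of observables to which Eq. (S1) applies under every $P_i$. Each $\ell_i$ is an affine function of $\zeta$.

Let $\Phi_n(z)$ be the polynomial (6), which has degree at most six. In particular, $\Phi_0$ has no penalty term and depends only on $\zeta$. Since $h(\lambda)=O(\lambda^3)$ near $0$ and $h(\lambda)=1+O((1-\lambda)^3)$ near $1$,

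$$
\Phi_0-\ell_i=O(|\zeta-\zeta_i|^3),\qquad\Phi_n-\ell_i=O(|z-z_i|^3). \tag{S5}
$$

On the line through $P_i$ and $P_j$ the penalty vanishes, and the first sum in Eq. (6) obeys Eq. (S3). That sum thus differs from $Q_{ij}$ by a multiple of $t^3(1-t)^3$. We choose $c_{ij}$ so that $\Phi_0=Q_{ij}$ on this line. The term $\lambda_i^3\lambda_j^3$ vanishes on all the other lines, so these choices are compatible.

The free energy

$$F_n(\nu)=D_{KL}(\nu\|P_i)+\ell_i-\Phi_n$$

does not depend on $i$. We claim that *there is an $n$ such that, for every $\delta>0$,*

$$
\omega(\delta):=\inf\{F_n(\nu):\ |z(\nu)-z_i|\ge\delta\ \text{for all }i\}>0. \tag{S6}
$$

By Eqs. (S1) and (S5), there is an $\varepsilon>0$, independent of $n$, such that

$$
F_n\ge F_0\ge\tfrac12D_{KL}(\nu\|P_i)\qquad\text{if }|\zeta-\zeta_i|<\varepsilon.
$$

Within these neighborhoods, Eq. (S1) applied to $z$ gives the required lower bound for any $n$. It is then enough to show that, for some $n$, we have $F_n>1/n$ outside all of them.

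Suppose instead that for every $n\ge1$ there is a measure $\nu_n$ outside them with $F_n(\nu_n)\le1/n$. Since $\lambda$ is bounded, $|\Phi_0-\ell_1|\le C(1+|y_0|)$. Hence

$$
D_{KL}(\nu_n\|P_1)+n\Big[\sum_{l=0}^ny_l^4+\sum_{i<j<m}(\lambda_i\lambda_j\lambda_m)^2\Big]\le C(1+|y_0|).
$$

This forces $y_0\to0$. It then shows that every $y_l$ and every triple product tends to zero, and that the relative entropies are bounded. Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$.

Since $y_l(\nu)=0$ for all $l\ge1$, we have $\nu=\sum_i\lambda_iP_i$, and so $\zeta(\nu_n)\to\zeta(\nu)$. At most two of the $\lambda_i$ are non-zero, and $\nu$ is none of the $P_i$ because $|\zeta(\nu)-\zeta_i|\ge\varepsilon$. Equation (S4) gives $F_0(\nu)>0$. Lower semicontinuity gives instead $F_0(\nu)\le\liminf F_n(\nu_n)\le0$, a contradiction.

From now on, we fix this $n$ and write $\Phi=\Phi_n$.

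## D. Relative entropy of the six-body model

Let $q_N$ be given by Eq. (5), with $z=z(\hat\nu)$. The small field $\sum_i\lambda_i\log\pi_i$ sets the weights of the phases, as in the Ising model of Ref. [8]. Define

$$
G_i=\log\frac{Z_Nq_N}{\pi_iP_i^{\otimes N}}=N(\Phi-\ell_i)+\sum_j(\lambda_j-\delta_{ij})\log\pi_j.
$$

For small $\delta\le1$, the events $\mathcal U_i=\{|z-z_i|\le\delta\}$ are disjoint. Let $Z_{\rm out}$ be the contribution to $Z_N$ from outside their union. We have

$$D_{KL}(p_N\|q_N)=\eta_N-\sum_i\pi_i\mathbb E_iG_i+\log Z_N,$$

and $\log Z_N\le Z_N-1$. Therefore

$$
D_{KL}(p_N\|q_N)\le\eta_N+Z_{\rm out}+\sum_i\pi_i\Big(\mathbb E_i\big[e^{G_i}-1-G_i;\,\mathcal U_i\big]+\mathbb E_i\big[1+|G_i|;\,\mathcal U_i^c\big]\Big). \tag{S7}
$$

The last expectation is exponentially small, by Eq. (S1) and Cauchy–Schwarz, since $\mathbb E_iG_i^2=O(N^2)$.

On $\mathcal U_i$, put $X=\sqrt N|z-z_i|$. Equation (S5) gives

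$$|G_i|\le C(X+X^3)/\sqrt N\le C\delta(1+X^2),$$

with $C$ independent of $\delta$. We use $e^G-1-G\le G^2e^{|G|}$ and the Gaussian tail in Eq. (S1). For a sufficiently small fixed $\delta$, the first expectation in Eq. (S7) is then $O(1/N)$.

It remains to bound

$$Z_{\rm out}\le C\,\mathbb E_1\big[e^{N(\Phi-\ell_1)};\ \textstyle\bigcap_i\mathcal U_i^c\big].$$

Since $\lambda$ is bounded, the quartic penalty gives $\Phi-\ell_1\le-1$ for large $|z|$. That region contributes at most $Ce^{-N}$.

Let $\omega=\omega(\delta/2)$. We cover the remaining compact region by finitely many closed balls $\mathcal K$, at distance at least $\delta/2$ from every $z_i$, on which $\Phi-\ell_1$ oscillates by at most $\omega/2$. For a ball of positive probability, let $\nu$ be the one-particle marginal of $P_1^{\otimes N}$ conditioned on $z\in\mathcal K$. By convexity, $z(\nu)\in\mathcal K$. As in Ref. [13], superadditivity of relative entropy with respect to a product measure gives

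$$P_1^{\otimes N}(z\in\mathcal K)\le e^{-ND_{KL}(\nu\|P_1)}.$$

The ball thus contributes at most $Ce^{N[\omega/2-F_n(\nu)]}\le Ce^{-N\omega/2}$, by Eq. (S6). Hence $Z_N$ is finite, $Z_{\rm out}$ is exponentially small, and Eq. (4) follows. ∎

## E. Few-body functions with a small mean absolute value

A small relative entropy controls a log-likelihood ratio in $L^1$. For few-body functions, this control extends to derivatives with respect to the one-particle density.

*Let $N\ge2$, let $G\in L^1(P^{\otimes N})$ be $k$-body, and let $r$ be a bounded probability density with respect to $P$. Then*

$$R(t)=\mathbb E\Big[G\prod_\mu\big(1+t\,(r(x_\mu)-1)\big)\Big]$$

*is a polynomial of degree at most $k$, and*

$$
|R^{(j)}(0)|\le C_k\,\mathbb E|G|\,\Big(\|r\|_\infty+\sqrt N\int_0^\infty\sqrt{P(r>y)}\,dy\Big)^j. \tag{S8}
$$

The proof uses bounded complex products, in the spirit of the Riesz products of harmonic analysis. For bounded complex functions with zero mean, define the symmetric form

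$$
\mathcal B_j(\phi_1,\dots,\phi_j)=\sum_{\mu_1,\dots,\mu_j\ \text{distinct}}\mathbb E\big[G\,\phi_1(x_{\mu_1})\cdots\phi_j(x_{\mu_j})\big].
$$

In each term, $G$ may be replaced by its mixed difference with respect to independent copies of the $j$ coordinates. Thus $\mathcal B_j=0$ for $j>k$, and

$$
\mathbb E\Big[G\prod_\mu(1+\phi(x_\mu))\Big]=\sum_{j\le k}\frac{\mathcal B_j(\phi,\dots,\phi)}{j!}. \tag{S9}
$$

In particular, $R^{(j)}(0)=\mathcal B_j(r-1,\dots,r-1)$. Only $1\le j\le k$ requires further argument.

For a set $\Omega$ of probability $m$, let

$$\theta=\frac1{1+\sqrt{Nm}},\qquad\beta=P[e^{\mathrm i\theta\mathbf 1_\Omega}],\qquad w_\Omega=\frac{e^{\mathrm i\theta\mathbf 1_\Omega}}\beta.$$

Since $|\beta|^2=1-2m(1-m)(1-\cos\theta)\ge1-1/N$, we have $|w_\Omega|^N\le2$. Furthermore,

$$w_\Omega-1=\frac{e^{\mathrm i\theta}-1}\beta(\mathbf 1_\Omega-m),\qquad\Big|\frac{e^{\mathrm i\theta}-1}\beta\Big|\ge\frac\theta2.$$

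Take $\phi=\sum_{l=1}^j\alpha_l(w_{\Omega_l}-1)$ with $\alpha\in[0,1/j]^j$. Then $1+\phi$ is a convex combination of $1$ and the $w_{\Omega_l}$, so the product in Eq. (S9) has modulus at most two.

Equation (S9) is therefore a polynomial in $\alpha$, of degree at most $k$, bounded by $2\mathbb E|G|$ on a fixed cube. By equivalence of norms, its coefficients are at most $C_k\mathbb E|G|$ in modulus. The coefficient of $\alpha_1\cdots\alpha_j$ yields

$$
\big|\mathcal B_j(\mathbf 1_{\Omega_1}-m_1,\dots,\mathbf 1_{\Omega_j}-m_j)\big|\le C_k\,\mathbb E|G|\prod_{l=1}^j\big(1+\sqrt{Nm_l}\big).
$$

Inserting $r-1=\int_0^{\|r\|_\infty}[\mathbf 1_{r>y}-P(r>y)]\,dy$ in each argument proves Eq. (S8).

We now specialize to $P_0=\gamma_{V_0}$ and $P_1=\gamma_{V_1}$, with $\kappa=V_1/V_0\in(1,3/2]$. For $s=0,1$, let $\tilde P_s$ be $P_s$ conditioned on $x^2\le2V_1\log N$, and set

$$\tilde\nu_t=(1-t)\tilde P_0+t\tilde P_1.$$

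The removed mass is at most $1/N$, so $\tilde P_s^{\otimes N}\le4P_s^{\otimes N}$. The Gaussian formulas give

$$
\frac{\tilde P_0}{\tilde P_1}\le\sqrt\kappa,\qquad\frac{\tilde P_1}{\tilde P_0}\le2N^{\kappa-1}\le2\sqrt N,\qquad\tilde P_0\Big(\frac{\tilde P_1}{\tilde P_0}>y\Big)\le Cy^{-3},
$$

where the last bound uses $\kappa/(\kappa-1)\ge3$. Applying Eq. (S8) from either end of the line, we obtain, for every $k$-body $G$,

$$
\left|\frac{d^j}{dt^j}\int G\,d\tilde\nu_t^{\otimes N}\right|_{t=s}\le C_kN^{j/2}\,\mathbb E_s|G|,\qquad s=0,1. \tag{S10}
$$

## F. Lower bounds in the slow-jumps limit

Let $U=x^2/2\tau$, so that $P_i=\gamma_{\tau D_i}$. Label $0$ and $1$ two states with $\kappa=D_1/D_0\in(1,3/2]$. Suppose that, along a subsequence, $\log q_N$ is $k$-body and $d_N=D_{KL}(p_N\|q_N)\to0$.

For $g=\log(q_N/p_N)$, Pinsker's inequality gives

$$
p_N[|g|]=d_N+2p_N[g_+]\le d_N+2\int(q_N-p_N)_+\le d_N+\sqrt{2d_N}. \tag{S11}
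$$

Together with Eq. (S2), this shows that the $k$-body functions $G_s=\log q_N-\log(\pi_sP_s^{\otimes N})$ satisfy $\mathbb E_s|G_s|=O(\sqrt{d_N}+e^{-cN})$.

Consider the polynomial of degree at most $k$

$$
\Psi_N(t)=\frac1N\int\log q_N\,d\tilde\nu_t^{\otimes N}=\tilde\nu_t[\log P_s]+\frac{\log\pi_s}N+\frac1N\int G_s\,d\tilde\nu_t^{\otimes N}. \tag{S12}
$$

By Eq. (S10), the derivatives of orders $0,1,2$ of the last term tend to zero at $t=s$. If $Nd_N\to0$, so does the third derivative.

Set $W_N=\Psi_N-\tilde\nu_t[\log P_1]$ and $L=\log\kappa$, and define

$$
A=D_{KL}(P_1\|P_0)=\frac{e^L-1-L}2,\qquad B=D_{KL}(P_0\|P_1)=\frac{e^{-L}-1+L}2.
$$

We have shown that

$$
(W_N,W_N',W_N'')(0)\to(B,-A-B,0),\qquad(W_N,W_N',W_N'')(1)\to(0,0,0). \tag{S13}
$$

We also note that $A-B=\sinh L-L\ge L^3/6$ and $B\le L^2/4$.

Let first $k=5$. The six conditions (S13) determine a quintic, so $W_N$ converges to

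$$
W(t)=(t-1)^3\big[3(A-B)t^2-(2B-A)t-B\big].
$$

Take $t=2/L$. Since $L<1$ and $2B-A\le B$, the bracket is at least $2L-L/2-L^2/4\ge L$. Also $t-1\ge1/L$. Thus

$$
W(t)\ge(t-1)^2. \tag{S14}
$$

At this value of $t$, the measure $\tilde\nu_t$ is still a probability measure, because

$$\tilde\nu_t\ge t\,\big[1-(1-L/2)e^{L/2}\big]\tilde P_1\ge0.$$

The inequality $D_{KL}(\tilde\nu_t^{\otimes N}\|q_N)\ge0$ gives $\Psi_N(t)\le\int\tilde\nu_t\log\tilde\nu_t$. Bounding relative entropy by the $\chi^2$ divergence,

$$
W_N(t)\le D_{KL}(\tilde\nu_t\|\tilde P_1)+o(1)\le(t-1)^2\Big(\int\frac{\tilde P_0^2}{\tilde P_1}-1\Big)+o(1)\le(t-1)^2(\sqrt\kappa-1)+o(1).
$$

This contradicts Eq. (S14), and so $\liminf\Delta_5>0$.

Let now $k=6$, and suppose that $Nd_N\to0$. Then $W_N$ converges to a polynomial $W$ of degree at most six that has the limiting data (S13) and satisfies $W'''(0)=W'''(1)=0$. Consequently $W''$ is a multiple of $t^2(1-t)^2$, which is symmetric about $t=1/2$. It follows that

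$$B=\int_0^1tW''(t)\,dt=\frac12\int_0^1W''(t)\,dt=\frac{A+B}2.$$

This contradicts $A>B$, and Eq. (7) is proved. ∎

## G. A seven-body Hamiltonian at finite switching rates

The conditional variance obeys $\dot V=2D_{i(t)}-2V/\tau$. In the variable $v=(V/\tau-D_-)/(D_+-D_-)$, direct substitution shows that the stationary densities in the states $+$ and $-$ are $v\rho$ and $(1-v)\rho$, with

$$\rho\propto v^{\tau w_+/2-1}(1-v)^{\tau w_-/2-1}.$$

This gives Eq. (8). In this section we only use that $\rho$ is supported in some $[V_-,V_+]\subset(0,\infty)$ and that $\int\rho\log\rho<\infty$.

Let $S=\hat\nu[x^2]$. We first approximate $-\log S$ from below, using Newton's iteration for a reciprocal. Take $N\ge5$ large enough that $R=(\log N)/V_-\ge1$. For $u\ge0$, set

$$
a_u(x)=\int_0^Re^{-us}\cos\big(x\sqrt{2s}\big)\,ds,\qquad\varepsilon_u=1-(S+u)\,\hat\nu[a_u].
$$

These observables satisfy

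$$
\gamma_V[a_u]=\frac{1-e^{-R(V+u)}}{V+u},\qquad|a_u|\le\min\Big\{R,\frac1u\Big\},\qquad|a_u(x)-a_u(0)|\le\min\Big\{2R,\frac{x^2}{u^2}\Big\}. \tag{S15}
$$

Define

$$
\Lambda=\int_0^\infty\Big[\hat\nu[a_u]\,(1+\varepsilon_u+\varepsilon_u^2+\varepsilon_u^3)-\frac1{1+u}\Big]du.
$$

The integrand has degree seven in the empirical averages $S$ and $\hat\nu[a_u]$, and its first term equals $(1-\varepsilon_u^4)/(S+u)$. At fixed $\mathbf x$, Eq. (S15) and $ua_u(0)=1-e^{-uR}$ give $\varepsilon_u=O(1/u)$. Hence the integral converges, $\Lambda$ is seven-body, and for $S>0$

$$
-\log S-\Lambda=\int_0^\infty\frac{\varepsilon_u^4}{S+u}\,du\ge0. \tag{S16}
$$

To estimate this remainder under $\gamma_V^{\otimes N}$, we write

$$\varepsilon_u=e^{-R(V+u)}-(V+u)(\hat\nu-\gamma_V)[a_u]-(S-V)\,\hat\nu[a_u].$$

The Marcinkiewicz–Zygmund inequality gives $\|(\hat\nu-\gamma_V)[f]\|_8\le C\|f\|_8/\sqrt N$. We apply it to $f=a_u-a_u(0)$ and to $f=x^2$. By Eq. (S15), uniformly in $V\in[V_-,V_+]$,

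$$\|\varepsilon_u\|_8\le\frac{C\log N}{(1+u)\sqrt N}.$$

Since $\|1/S\|_2\le C$, Cauchy–Schwarz shows that the mean of Eq. (S16) is $O(N^{-2}\log^4N)$.

We next adjust the distribution of $S$ with a one-body term. Let $\phi=\phi_0-\frac14|\log x^2|$, defined arbitrarily at $x=0$, where $\phi_0$ is a finite linear combination of cosines. Define

$$q_N\propto e^{N\Lambda/2+\hat\nu[\phi]},\qquad q_N^\circ\propto S^{-N/2}e^{\hat\nu[\phi]}.$$

By Eq. (S16), the normalizing constant of $q_N$ is at most that of $q_N^\circ$, which is shown below to be finite. Hence

$$
\Delta_7(N)\le D_{KL}(p_N\|q_N^\circ)+O(N^{-1}\log^4N). \tag{S17}
$$

Write $\mathbf x=\sqrt S\,\boldsymbol\theta$, and let $\sigma$ be the uniform law on the sphere of radius $\sqrt N$. The measure $S^{-N/2}d\mathbf x$ is proportional to $S^{-1}dS\,d\sigma$. Under $p_N$, the direction has law $\sigma$ and is independent of $S$, whose density we call $\rho_N$. Thus

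$$
D_{KL}(p_N\|q_N^\circ)=\int\rho_N\log(S\rho_N)\,dS-\int\rho\,\gamma_V[\phi]\,dV+\log\int\frac{dS}S\,\mathbb E_\sigma e^{\hat\nu[\phi]}. \tag{S18}
$$

The first term is minus the differential entropy of $\log S$. Since $\log S$ is the sum of $\log V$ and an independent variable, this term is at most $\int\rho\log(V\rho)\,dV$.

In the last term, we represent $\boldsymbol\theta$ as a normalized Gaussian vector. The function $\phi_0$ is Lipschitz, and rescaling $x$ only shifts $\log x^2$. The law of large numbers therefore gives $\hat\nu[\phi]\to\gamma_S[\phi]$ almost surely at fixed $S$. As $\phi$ is bounded above, $\mathbb E_\sigma e^{\hat\nu[\phi]}\to e^{\gamma_S[\phi]}$. Moreover, Jensen's inequality gives

$$\mathbb E_\sigma e^{\hat\nu[\phi]}\le Ce^{-|\log S|/4}\,\mathbb E_\sigma\big(|\theta_1|^{1/2}+|\theta_1|^{-1/2}\big)\le Ce^{-|\log S|/4}.$$

The integral in Eq. (S18) is thus finite, and dominated convergence applies.

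Let $m$ be the probability density proportional to $V^{-1}\exp(-\frac14\gamma_V[|\log x^2|])$, and let $\psi(V)=\gamma_V[\phi_0]$. Our assumptions on $\rho$ imply $D_{KL}(\rho\|m)<\infty$. Equations (S17) and (S18) give

$$
\limsup_{N\to\infty}\Delta_7(N)\le D_{KL}(\rho\|m)-\rho[\psi]+\log m[e^\psi].
$$

Since $\gamma_V[\cos bx]=e^{-b^2V/2}$, the Stone–Weierstrass theorem shows that the available $\psi$ approximate uniformly every continuous, compactly supported function on $(0,\infty)$. By the Donsker–Varadhan formula, the infimum of the right-hand side is zero. Hence $\Delta_7(N)\to0$. ∎

## H. Lower bound at finite switching rates

Here we also use that $\rho$ is continuous and positive on an open interval. Inside it, choose two non-degenerate compact intervals with $\max J_0<\min J_1$ and $\max J_1\le\frac32\min J_0$.

In the coordinates of Sec. G,

$$\log p_N=b_N-\frac N2\log S+\log\big(S\rho_N(S)\big),$$

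where $b_N$ is a constant. The density of $\log S$, namely $S\rho_N(S)$, is the convolution of the density of $\log V$ with the probability kernel

$$c_N\,e^{-N(e^y-1-y)/2},\qquad c_N\asymp\sqrt N.$$

This kernel concentrates at zero and tends to zero uniformly outside any neighborhood of it. Hence $S\rho_N(S)\to S\rho(S)$ uniformly near $J_0\cup J_1$. The same formula gives the global bound

$$|\log(S\rho_N(S))|\le CN(1+S+|\log S|).$$

Let $\mathcal T_V$ be the second-order Taylor polynomial of the logarithm at $V$. Under $\gamma_V^{\otimes N}$, any fixed deviation of $S$ from $V$ is exponentially unlikely. Also $|\log S-\mathcal T_V(S)|\le C|S-V|^3(1+S^{-3})$, which has mean $O(N^{-3/2})$. Therefore, uniformly in $V\in J_0\cup J_1$,

$$
\gamma_V^{\otimes N}\Big[\,\big|\log p_N-b_N+\tfrac N2\mathcal T_V(S)-\log(V\rho(V))\big|\,\Big]\to0. \tag{S19}
$$

Suppose that four-body densities satisfy $D_{KL}(p_N\|q_N)\to0$ along a subsequence. By Eqs. (8) and (S11), there are points $V_s\in J_s$, depending on $N$, such that $\gamma_{V_s}^{\otimes N}[|\log(q_N/p_N)|]\to0$ for $s=0,1$. Passing to a further subsequence, we may assume that $V_s\to\bar V_s$. By Eq. (S19), the four-body functions

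$$G_s=\log q_N-b_N+\tfrac N2\mathcal T_{V_s}(S)-\log\big(V_s\rho(V_s)\big)$$

tend to zero in $L^1(\gamma_{V_s}^{\otimes N})$.

Let $\bar V(t)=(1-t)\bar V_0+t\bar V_1$. The polynomial $\int\mathcal T_{V_s}(S)\,d\tilde\nu_t^{\otimes N}$ converges coefficientwise to $\mathcal T_{\bar V_s}(\bar V(t))$. By Eq. (S10), the polynomials

$$\frac1N\int(\log q_N-b_N)\,d\tilde\nu_t^{\otimes N}$$

then converge to a polynomial of degree at most four that agrees with $-\frac12\log\bar V(t)$ to second order at both $t=0$ and $t=1$.

The difference of these two functions has six zeros, counted with multiplicity. By Rolle's theorem, the fifth derivative of $\log\bar V(t)$ vanishes somewhere in $(0,1)$, which is impossible because $\bar V_0\neq\bar V_1$. Hence $\liminf\Delta_4>0$, and Eq. (9) is proved. ∎
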